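# Active information and prevalence estimation from two laboratories with unknown single-index testing rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether testing bias can be removed when data are missing not at random and nothing is observed about untested individuals. Two laboratories are considered. Their populations may have different prevalences, but share unknown positive densities of $d\ge2$ continuous symptoms given infection status. Each laboratory tests with a probability that is an unknown nondecreasing function of an unknown linear score of symptoms and infection status. A lower bound on these probabilities and a bound on the weight of infection status are known.

If the laboratories weigh symptoms differently and the two functions avoid explicit degenerate forms, both prevalences are identified from the tested individuals alone. If in addition the densities are smooth and all symptom weights are positive, prevalence and active information are estimated at the rate $n^{-1/2}$ from $n$ tests, even when the testing rules are discontinuous. A confidence interval is given that is valid at every sample size, with or without identification, and has expected length $O(n^{-1/2})$ under the same conditions.

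## 1. Introduction

Active information is the logarithm of the factor by which a search outperforms blind sampling (Dembski and Marks, 2009). Hössjer, Díaz-Pachón, Zhao and Rao (2022) view voluntary testing as a search for infected individuals. They measure its bias by $I_T^+=\log(p/p_0)$, where $p$ is the prevalence among the tested and $p_0$ is the prevalence in the population. They show that reweighting cancels this bias when the population distribution of symptoms is known and testing depends on symptoms only.

When that distribution is unknown, they replace it with a maximum entropy estimate (see also Díaz-Pachón and Rao, 2021; Zhou et al., 2023), and the corrected estimator need not converge to $p_0$. Two of the extensions they propose are to several laboratories and to data missing not at random (MNAR).

A single sample with unknown selection probabilities generally yields only bounds (Aronow and Lee, 2013; Miratrix et al., 2018). Point identification has been obtained from various kinds of additional knowledge:

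- an instrument, together with population information on covariates (D'Haultfœuille, 2010; Wang et al., 2014);
- a model for the population (Sun and Woodroofe, 1997; Evans and Didelez, 2015);
- repeated testing that includes a scheduled component (Lee et al., 2026);
- several sources, each known to share specified conditional distributions with the population (Graham et al., 2024).

Closest to the present work is the multi-sample selection bias model. There the population is unrestricted, but the selection functions are known (Vardi, 1985; Gill et al., 1988) or known up to a finite-dimensional parameter (Gilbert et al., 1999).

Here it is shown that a second laboratory can resolve the MNAR problem even when its own bias is unknown. Each testing rule is an unknown monotone function of an unknown linear score. Both rules may respond to every symptom and to infection itself. Theorem 1 identifies the prevalences when the scores differ and the rules are not degenerate. For smooth positive symptom densities and positive weights, Theorem 2 strengthens identification to a Lipschitz bound, and Theorem 3 derives the parametric rate.

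Three known ideas are used. The population is eliminated by conditioning on the pooled sample, as in density ratio models (Qin, 1998). The scores are separated by directional differentiation, as in the uniqueness theory of ridge functions (Diaconis and Shahshahani, 1984; Yuan, 2011). The two rules are then separated by alternating conditional expectations (Breiman and Friedman, 1985).

The main difficulty is the rate. Monotone functions cannot in general be estimated at the rate $n^{-1/2}$, and for shape-constrained additive index models Chen and Samworth (2016) prove consistency. The proof below therefore works throughout in a weak norm, with a contraction argument based on a theorem of Efron (1965).

## 2. Testing bias in two laboratories

Individuals are drawn independently from a superpopulation. Each is served by a laboratory $L\in\{1,2\}$, and has an infection status $Y\in\{0,1\}$ and a vector $S\in\mathcal S=[0,1]^d$ of symptom strengths, with $d\ge2$. Write $\rho_{li}=P(L=l,Y=i)>0$. The targets are the prevalences
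$$
p_{0l}=\frac{\rho_{l1}}{\rho_{l0}+\rho_{l1}},\qquad l=1,2,
$$
which may or may not be equal. Given $Y=i$, the symptoms have a density $f_i$ that does not depend on the laboratory.

An individual with $(L,S,Y)=(l,s,i)$ is tested, without error, with probability
$$
\pi_l(s,i)=\exp G_l(\beta_l\cdot s+\gamma_l i). \tag{1}
$$
The triple $(\beta_l,\gamma_l,G_l)$ is called a *rule*. It is restricted as follows:

- the weights $\beta_l$ are nonnegative and sum to one;
- $|\gamma_l|\le\Gamma$;
- the link $G_l:\mathbb R\to[-K,0]$ is nondecreasing.

The constants $K<\infty$ and $0\le\Gamma<1$ are known. Only the values of $G_l$ on $[-\Gamma,1+\Gamma]$ affect the data. When $\gamma_l\neq0$, testing may depend on infection status even among people with identical symptoms.

The data are the records $(L_x,S_x,Y_x)$, $x=1,\dots,n$, of the tested individuals. All statements are conditional on $n$. The records are then independent, with a law $Q$ whose density is
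$$
q(l,s,i)\propto\rho_{li}f_i(s)\pi_l(s,i). \tag{2}
$$
The rules, the densities $f_i$, the proportions $\rho_{li}$ and the population size are all unknown.

The testing prevalence of laboratory $l$ is $p_l=Q(Y=1\mid L=l)$, and its active information due to testing bias is
$$
I^+_{Tl}=\log\frac{p_l}{p_{0l}}.
$$
As in Hössjer et al. (2022), the active information left by an estimator $\hat p_{0l}$ is $I_l^+=\log\{E(\hat p_{0l})/p_{0l}\}$.

## 3. Bias correction by comparing the laboratories

Let $a_i=\log(\rho_{1i}/\rho_{2i})$, and let $\theta$ consist of the two rules together with $(a_0,a_1)$. By (2), a record with symptoms $s$ and status $i$ comes from the first laboratory with log odds
$$
\lambda_\theta(s,i)=a_i+G_1(\beta_1\cdot s+\gamma_1i)-G_2(\beta_2\cdot s+\gamma_2i). \tag{3}
$$
The densities $f_i$ have cancelled. Denote the corresponding probability by $\eta_\theta=\sigma(\lambda_\theta)$, where $\sigma(z)=e^z/(1+e^z)$.

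A *candidate* $\tilde\theta$ consists of any two rules and any two real numbers $\tilde a_0,\tilde a_1$. Reweighting by its testing probabilities gives the corrected prevalence
$$
p_{0l}(\tilde\theta)=\frac{Q[\,1\{L=l\}\,Y/\tilde\pi_l(S,Y)\,]}{Q[\,1\{L=l\}/\tilde\pi_l(S,Y)\,]}, \tag{4}
$$
where $Q[\cdot]$ denotes expectation. Since $p_{0l}(\theta)=p_{0l}$, the task is to recover each rule, up to a constant factor, from the difference in (3).

Put $J(t)=(0,1)\cap(-t,1-t)$. In the following conditions, functions that agree almost everywhere are regarded as equal.

**(A1)** $\beta_1\ne\beta_2$.

**(A2)** For $l=1,2$, the function $G_l(\cdot+\gamma_l)$ is not affine on $J(\gamma_l)$. Moreover, for each $t\in[-\Gamma,\Gamma]\setminus\{\gamma_l\}$, the function $G_l(\cdot+t)-G_l(\cdot+\gamma_l)$ is not constant on $J(t)$.

**(A3)** $G_1$ and $G_2$ are not both quadratic polynomials on $(0,1)$.

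**Example 1 (Logistic and probit rules).** On $[-\Gamma,1+\Gamma]$, let $e^{G_l}$ be a logistic or normal distribution function with any location and scale, possibly multiplied by a constant. Then $G_l$ is strictly concave and not quadratic, so (A2) and (A3) hold. The analyst need not know the family.

**Example 2 (Threshold rules).** Suppose each $G_l$ takes two values and jumps at a point of $(2\Gamma,1-2\Gamma)$. For $t\ne\gamma_l$, the difference in (A2) is nonzero precisely on an interval whose closure lies in $(\Gamma,1-\Gamma)\subset J(t)$. Hence (A2) and (A3) hold.

**Example 3 (A periodic exception).** Suppose $G_1(u)-cu$ has period $\tau>0$ on $[-\Gamma,1+\Gamma]$, where $c>0$ and $\gamma_1+\tau\le\Gamma$. Replacing $\gamma_1$ by $\gamma_1+\tau$ multiplies $\pi_1(s,1)$ by $e^{c\tau}$. A smaller prevalence $p_{01}$ offsets this change exactly, so the second part of (A2) cannot be deleted.

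**Theorem 1.**

*(i) Suppose that $f_0,f_1>0$ almost everywhere and that (A1)–(A3) hold. Then every model of Section 2 with the same law $Q$ has the same $p_{01}$, $p_{02}$, $f_0$ and $f_1$.*

*(ii) Let $\Gamma=0$ and let all weights be positive. Suppose each $G_l$ is continuously differentiable on $[0,1]$, with positive derivative and values in $(-K,0)$. If one of (A1)–(A3) fails, there are smooth positive $f_0,f_1$ for which neither prevalence is identified.*

The proof of (ii) also shows that one laboratory is in general not enough, even if its score is known.

## 4. Asymptotics

The quantitative results need one more condition on the true model.

**(B)** All entries of $\beta_1$ and $\beta_2$ are positive, and $f_0,f_1$ are positive and $d$ times continuously differentiable on $\mathcal S$.

No smoothness of the links is assumed, and candidates need not satisfy (A1)–(A3) or (B).

Let $\mathcal E_k$ be the class of intersections of at most $k$ open or closed half-spaces, including the whole space and the empty set. With $\bar s$ the average of the coordinates of $s$, put
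$$
W(s)=\min(\bar s,1-\bar s)^{-1/2}.
$$
This weight emphasizes the weakest and the strongest symptoms. It is square integrable because $d\ge2$. The lack of fit of a candidate is
$$
\Delta(\tilde\theta)=\max_{i}\sup_{E\in\mathcal E_{d+7}}\Big|Q\big[W(S)\big(1\{L=1\}-\eta_{\tilde\theta}(S,Y)\big)1\{S\in E,\,Y=i\}\big]\Big|. \tag{5}
$$
In particular, $\Delta(\theta)=0$.

**Theorem 2.** *Under (A1)–(A3) and (B), there is a constant $C$, depending on the true model, such that for every candidate and $l=1,2$,*
$$
|p_{0l}(\tilde\theta)-p_{0l}|+\|\tilde\beta_l-\beta_l\|+|\tilde\gamma_l-\gamma_l|\le C\,\Delta(\tilde\theta).
$$

Let $Q_n$ be the empirical law of the records, and let $n_l$ be the number of records from laboratory $l$. Define $\hat p_{0l}(\tilde\theta)$ and $\Delta_n(\tilde\theta)$ by substituting $Q_n$ for $Q$ in (4) and (5). Choose a candidate $\hat\theta$ with
$$
\Delta_n(\hat\theta)\le\inf_{\tilde\theta}\Delta_n(\tilde\theta)+n^{-1/2}.
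$$
The estimators are
$$
\hat p_{0l}=\hat p_{0l}(\hat\theta),\qquad \hat I^+_{Tl}=\log\frac{\hat p_l}{\hat p_{0l}},
$$
where $\hat p_l$ is the fraction of positive tests in laboratory $l$.

Confidence intervals are obtained by inverting a conditional test. Given a candidate, hold all $(S_x,Y_x)$ fixed and redraw the labels independently, with $L_x=1$ having probability $\eta_{\tilde\theta}(S_x,Y_x)$. Let $z_n(\tilde\theta)$ be the $(1-\alpha/2)$-quantile of $\Delta_n(\tilde\theta)$ under this redrawing. Put
$$
\hat\Theta=\{\tilde\theta:\Delta_n(\tilde\theta)\le z_n(\tilde\theta)\},\qquad h_l=e^K\sqrt{\frac{\log(8/\alpha)}{2n_l}},
$$
and
$$
\mathrm{CI}_l=\Big[\inf_{\tilde\theta\in\hat\Theta}\hat p_{0l}(\tilde\theta)-h_l,\ \sup_{\tilde\theta\in\hat\Theta}\hat p_{0l}(\tilde\theta)+h_l\Big]\cap[0,1].
$$
The interval is empty if $\hat\Theta$ is. If $n_l=0$, use the estimate $1/2$ and the interval $[0,1]$. Expectations are outer expectations where measurability is in question.

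**Theorem 3.**

*(i) In every model of Section 2 and for every $n$,*
$$
P(p_{01}\in\mathrm{CI}_1\text{ and }p_{02}\in\mathrm{CI}_2)\ge1-\alpha.
$$

*(ii) Under (A1)–(A3) and (B), there are constants $C$ and $C_\alpha$, depending on the true model, such that for every $n$ and $l=1,2$,*
$$
E|\hat p_{0l}-p_{0l}|\le\frac{C}{\sqrt n},\qquad E\,\mathrm{length}(\mathrm{CI}_l)\le\frac{C_\alpha}{\sqrt n}.
$$
*Consequently, as $n\to\infty$,*
$$
\hat I^+_{Tl}-I^+_{Tl}=O_p(n^{-1/2}),\qquad I_l^+=O(n^{-1/2}).
$$

**Remark 1 (The rate).** If both rules and both densities were known, estimating $p_{0l}$ would still amount to estimating a binomial proportion. Thus, under the conditions of (ii), not knowing them costs only a constant factor.

**Remark 2 (Approximate rules).** Suppose the actual testing probabilities are within a factor $e^{\pm\zeta}$, with $\zeta\le1$, of those in a model satisfying (A1)–(A3) and (B). Then the point estimator satisfies
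$$
E|\hat p_{0l}-p_{0l}|\le C(n^{-1/2}+\zeta).
$$

**Remark 3 (Symptom classes).** Suppose those conditions hold, but each symptom is recorded only as one of $M$ intervals of equal length. Replace each recorded vector by an independent uniform point in its cell, and apply the same point estimator. Then
$$
E|\hat p_{0l}-p_{0l}|\le C(n^{-1/2}+M^{-1}).
$$

## 5. Numerical illustration

The values in this section are exact population quantities. Take $d=2$, $p_{01}=p_{02}=0.2$ and $f_0=f_1=1$, so that all bias comes from the direct effect of infection on testing. Let
$$
\beta_1=(3/4,1/4),\qquad\beta_2=(1/4,3/4),\qquad\gamma_1=\gamma_2=1/8,\qquad\Gamma=1/5.
$$
Each laboratory tests with probability $0.8$ if its score exceeds $1/2$, and with probability $0.2$ otherwise.

The threshold is exceeded by $1/2$ of the non-infected and by $2/3$ of the infected. These groups are therefore tested with probabilities $0.5$ and $0.6$, which gives $p_l=3/13$. Test positivity is $1/2$ on a strip of area $1/6$ and is $0.2$ elsewhere. Averaging it over the true symptom distribution gives $1/4$.

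| Method | Limit of the estimate | Remaining active information |
|---|---|---|
| No correction | $3/13$ | $0.143$ |
| Adjustment for symptoms, with their distribution known | $1/4$ | $0.223$ |
| Comparison of the two laboratories | $1/5$ | $0$ |

Adjustment for symptoms increases the bias here. The comparison removes it as follows. Among negative tests, the log odds (3) rise by $\log4$ across one line and fall by $\log4$ across another. Monotonicity assigns the rise to the first laboratory and the fall to the second. Among positive tests both lines are displaced, which reveals $\gamma_1$ and $\gamma_2$.

## 6. Discussion

Two suitable laboratories can calibrate others. Once $f_0$ and $f_1$ are identified, so is the prevalence of any further laboratory that shares these densities and tests by an arbitrary positive function of symptoms alone. Indeed, its odds of a positive test at $s$ equal its prevalence odds times $f_1(s)/f_0(s)$.

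The information that makes correction possible lies in the form (1). A selection factor common to both laboratories cancels in (3), and the records cannot reveal it. The assumption that each whole rule depends on one score is what excludes such a factor. Remark 2 bounds the effect of small violations.

Several questions remain open. The constants in Theorems 2 and 3(ii) are not uniform near the degenerate cases, and their dependence on the angle between the scores has not been determined. No limit distribution or efficiency claim is made, and the intervals may be quite conservative. Finally, computing $\hat\theta$ is a nonconvex problem, for which no efficient algorithm is given here.

## Appendix: Proofs

Write $U_l=\beta_l\cdot s$, and let $|E|$ be the volume of $E\cap\mathcal S$. Integrals in $s$ are over $\mathcal S$. Constants $C$ and $c>0$ may depend on the true model and on $d,K,\Gamma$, but not on the candidate or the data. For a candidate, put
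$$
D_i(s)=\lambda_\theta(s,i)-\lambda_{\tilde\theta}(s,i).
$$

### A.1. Preliminaries

A *mixture of sets with mass $m$* is an integral of their indicators against a signed measure of total variation at most $m$. A product of mixtures is a mixture of intersections, and the masses multiply. An *upper set* is a measurable set whose indicator is nondecreasing in each coordinate.

By the fundamental theorem of calculus in each variable, a $C^k$ function on a compact box in $\mathbb R^k$ is a mixture of orthants $\{y\ge t\}$. Its mass is at most a constant times its $C^k$ norm. Moreover, for any rule, $\{s:G(\beta\cdot s+b)\ge t\}$ is an upper set in $\mathcal E_1$. This gives the following fact.

**(M)** A $C^d$ function of $s$ is a mixture of upper sets in $\mathcal E_d$. A $C^k$ function of $k$ quantities of the form $G(\beta\cdot s+b)$ is a mixture of upper sets in $\mathcal E_k$. In both cases the mass is at most a constant times the corresponding norm.

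Next,
$$
1/W(s)=\int_0^\infty1\{y^2<\bar s<1-y^2\}\,dy. \tag{6}
$$
Thus, on any set $H$, the function $1/W$ is a mixture of sets in $\mathcal E_2$ with mass $\sup_H(1/W)$.

Finally, let $\delta=\|\tilde\beta-\beta\|_1$. The difference $|G(\tilde\beta\cdot s+b)-G(\beta\cdot s+b)|$ is at most the $dG$-measure of the closed interval with centre $\beta\cdot s+b$ and radius $\delta$. By Fubini's theorem,
$$
\int_H|G(\tilde\beta\cdot s+b)-G(\beta\cdot s+b)|\,ds\le K\sup_t\big|H\cap\{|\beta\cdot s-t|\le\delta\}\big|. \tag{7}
$$
For $H=\mathcal S$ the right side is at most $2dK\delta$, since some entry of $\beta$ is at least $1/d$.

### A.2. Recovering the scores

**Lemma 1.** *Assume (A1)–(A3), and let $\varepsilon\ge0$. Suppose that $|\int D_0\psi|\le\varepsilon\|\psi\|_{C^d}$ for every smooth $\psi$ with compact support in the open cube. Then $\|\tilde\beta_l-\beta_l\|\le C\varepsilon$ for $l=1,2$.*

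*Proof.* The weights are bounded, so $\varepsilon$ may be taken small. Let $\Phi_l$ be the Schwartz distribution $G_l''(\beta_l\cdot s)$ on the open cube. For vectors $e,e'$,
$$
\int G_l(U_l)\,\partial_e\partial_{e'}\psi=(e\cdot\beta_l)(e'\cdot\beta_l)\,\Phi_l(\psi).
$$

The distributions $\Phi_1,\Phi_2$ are linearly independent. Neither vanishes, since (A2) implies that $G_l$ is not affine on $(0,1)$. By (A1), there is a vector $e_0$ with $e_0\cdot\beta_1=1$ and $e_0\cdot\beta_2=0$. If $\Phi_1$ and $\Phi_2$ were proportional, differentiation along $e_0$ would give $G_1'''=0$ on $(0,1)$. Symmetrically $G_2'''=0$, contrary to (A3). Hence there are test functions $\psi_1,\psi_2$ with $\Phi_l(\psi_m)=1\{l=m\}$.

Take unit vectors $e\perp\tilde\beta_1$ and $e'\perp\tilde\beta_2$, and apply the hypothesis to $\partial_e\partial_{e'}\psi_l$. The constant term and both candidate links integrate to zero, so
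$$
|e\cdot\beta_l|\,|e'\cdot\beta_l|\le C\varepsilon.
$$
The maximum of $|e\cdot\beta_l|$ over such $e$ is the distance from $\beta_l$ to the line spanned by $\tilde\beta_1$. Both vectors have entries summing to one, so this distance is at least $\|\beta_l-\tilde\beta_1\|/(1+\sqrt d)$. Treating $e'$ in the same way gives
$$
\|\beta_l-\tilde\beta_1\|\,\|\beta_l-\tilde\beta_2\|\le C\varepsilon,\qquad l=1,2.
$$

Each $\beta_l$ is therefore within $\sqrt{C\varepsilon}$ of a candidate vector. For small $\varepsilon$ it cannot be the same candidate vector for both $l$. The other factor in each product is then at least $\|\beta_1-\beta_2\|/2$. So the conclusion holds, possibly with $\tilde\beta_1$ and $\tilde\beta_2$ exchanged.

Suppose they are exchanged. By (7), up to an additive constant and an $L^1$ error of at most $C\varepsilon$,
$$
D_0=(G_1+\tilde G_2)(U_1)-(G_2+\tilde G_1)(U_2).
$$
For a test function $\psi\ge0$, let $\bar\psi$ be the density of the image of $\psi(s)\,ds$ under $U_1$. Since $G_1$ is not constant on $(0,1)$, $\psi$ can be fixed so that $\int\bar\psi\,dG_1>0$. Testing against $-\partial_{e_0}\psi$ and using the monotonicity of $\tilde G_2$ gives
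$$
\int\bar\psi\,dG_1\le\int\bar\psi\,d(G_1+\tilde G_2)\le C\varepsilon.
$$
This is impossible for small $\varepsilon$. ∎

For later use, define
$$
A_{li}(u)=G_l(u+\gamma_li)-\tilde G_l(u+\tilde\gamma_li).
$$
The candidate link cancels in the identity
$$
A_{l1}(u)-A_{l0}(u+\tilde\gamma_l)=G_l(u+\gamma_l)-G_l(u+\tilde\gamma_l). \tag{8}
$$

### A.3. Proof of Theorem 1

(i) Let $\tilde\theta$ come from another model with the same $Q$. Then $D_0=D_1=0$ almost everywhere, and Lemma 1 gives $\tilde\beta_l=\beta_l$. Hence $A_{1i}(U_1)-A_{2i}(U_2)$ is constant. Differentiation along $e_0$, in the sense of distributions, shows that $A_{1i}$ equals a constant $c_{1i}$ on $(0,1)$. Likewise $A_{2i}=c_{2i}$.

By (8), $G_l(\cdot+\gamma_l)-G_l(\cdot+\tilde\gamma_l)=c_{l1}-c_{l0}$ on $J(\tilde\gamma_l)$. Condition (A2) forces $\tilde\gamma_l=\gamma_l$, and hence $c_{l1}=c_{l0}$. Thus $\tilde\pi_l$ is a constant multiple of $\pi_l$. Dividing (2) by $\pi_l$ and normalizing within laboratory $l$ gives the same $p_{0l}$, $f_0$ and $f_1$ in both models.

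(ii) It suffices to find a nonconstant polynomial $\phi(s)$ such that $\pi_1e^\phi$ and $\pi_2e^\phi$ are both of the form (1). Replacing $\rho_{li}f_i$ by a common multiple of $\rho_{li}f_ie^{-\phi}$ then leaves $Q$ unchanged. For $f_0=1$ and $f_1\propto e^\phi$, this replacement multiplies both prevalence odds by $(\int e^\phi\int e^{-\phi})^{-1}<1$.

If $\beta_1=\beta_2$, take $\phi=tU_1$ with $t>0$ small. The same choice works if $G_2$ is affine, because $G_2(U_2)+tU_1$ is then an increasing affine function of a new score. The case of affine $G_1$ is symmetric.

In the remaining case, $\beta_1\neq\beta_2$ and $G_l(U_l)=b_lX_l^2+\text{const}$, where $X_l=U_l-u_l$ and $b_lX_l>0$ on $\mathcal S$. The linear flow
$$
\dot X_1=b_2X_2,\qquad \dot X_2=b_1X_1
$$
preserves $b_1X_1^2-b_2X_2^2$. For small $t>0$, each $X_l(t)$ is affine in $s$ with positive slopes, and $b_lX_l(t)>0$. So $b_lX_l(t)^2$ is an increasing function of a score. Take
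$$
\phi=b_1\{X_1(t)^2-X_1^2\}=b_2\{X_2(t)^2-X_2^2\}=2tb_1b_2X_1X_2+O(t^2),
$$
which is nonconstant for small $t$.

In all cases the new links stay in $[-K,0]$ when $t$ is small. ∎

### A.4. Separating the two links

In this subsection, probabilities and covariances refer to the uniform distribution on $\mathcal S$. A *score half-space* is a set $\{U_l\le u\}$ or $\{U_l>u\}$. Put $\nu=1/(2d)$ and $w(x)=\min(x,1-x)^\nu$.

The following theorem of Efron (1965) is used. If $X_1,\dots,X_d$ are independent with log-concave densities, and $g$ is bounded and nondecreasing in each coordinate, then $E\{g(X)\mid\sum_jX_j=v\}$ is nondecreasing in $v$. It applies to conditioning on $U_l$ when the entries of $\beta_l$ are positive.

**Lemma 2.** *Let $\beta_1\ne\beta_2$ have positive entries, and let $A_1,A_2$ be bounded and measurable. Suppose that*
$$
|\mathrm{Cov}(A_1(U_1)-A_2(U_2),1_H)|\le\varepsilon\,w(|H|)
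$$
*for every score half-space $H$. Then $|\mathrm{Cov}(A_l(U_l),1_E)|\le C\varepsilon$ for $l=1,2$ and every upper set $E$. The constant depends only on $\beta_1$ and $\beta_2$.*

*Proof.* For a bounded nondecreasing $g$ on $(0,1)$, define
$$
N_l(g)=\int_{(0,1)}w(P(U_l>t))\,dg(t)=\int_{\mathbb R}w(P(g(U_l)>y))\,dy.
$$
Since $g(U_l)=g(0+)+\int1\{U_l>t\}\,dg(t)$ almost surely, the hypothesis gives
$$
|\mathrm{Cov}(A_1(U_1)-A_2(U_2),g(U_l))|\le\varepsilon N_l(g). \tag{9}
$$

*Contraction.* By Efron's theorem, $g^*(v)=E\{g(U_1)\mid U_2=v\}$ is nondecreasing. The claim is that, for some $r<1$ not depending on $g$,
$$
N_2(g^*)\le rN_1(g). \tag{10}
$$
Both sides are linear in $dg$, so it suffices to take $g=1_{(t,1)}$. The reflection $s\mapsto\mathbf 1-s$ reduces the claim to $1/2\le t<1$. Put
$$
g_t^*(v)=P(U_1>t\mid U_2=v),\qquad x_t(y)=P(g_t^*(U_2)>y),\qquad m_t=P(U_1>t).
$$
Then $\int_0^1x_t(y)\,dy=m_t\le1/2$, and
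$$
\frac{N_2(g_t^*)}{N_1(g)}\le R(t):=m_t^{-\nu}\int_0^1x_t(y)^\nu\,dy.
$$
The function $R$ has three properties.

1. It is less than one at every $t$. Equality in Jensen's inequality would make $x_t$ constant, so that $g_t^*(U_2)\in\{0,1\}$ almost surely. Then $\{U_1>t\}$ would agree almost everywhere with a set $\{U_2>t'\}$, contradicting $\beta_1\ne\beta_2$.

2. It is continuous. The map $t\mapsto g_t^*(U_2)$ is continuous in $L^1$, hence so is $t\mapsto x_t$, and $\int|x_t^\nu-x_{t'}^\nu|\le(\int|x_t-x_{t'}|)^\nu$.

3. It is constant for $t$ near one. The weights are positive, so $\{U_1>t\}\subset\{U_2>1-C(1-t)\}$. For $t$ near one, these sets and the slices $\{U_2=v\}$ that meet them are dilates of fixed simplices about the corner $\mathbf 1$. Thus $g_t^*(v)$ depends only on $(1-v)/(1-t)$, and both $x_t(y)$ and $m_t$ are proportional to $(1-t)^d$.

Therefore $\sup_tR(t)<1$, which proves (10). After increasing $r<1$ if necessary, (10) also holds with the two indices exchanged.

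*Iteration.* Start with $g_0(u)=P(E\mid U_1=u)$. It is nondecreasing by Efron's theorem, and $N_1(g_0)\le1$. Obtain $g_1,g_2,\dots$ by conditioning alternately on $U_2$ and $U_1$. By (10), the relevant seminorm of $g_j$ is at most $r^j$. Since
$$
\mathrm{Cov}(A_2(U_2),g_0(U_1))=\mathrm{Cov}(A_2(U_2),g_1(U_2)),
$$
inequality (9) gives
$$
|\mathrm{Cov}(A_1(U_1),g_0(U_1))|\le\varepsilon+|\mathrm{Cov}(A_2(U_2),g_1(U_2))|.
$$
Repeat this step. The remainder tends to zero, because $|\mathrm{Cov}(A_l(U_l),g(U_l))|\le2\|A_l\|_\infty N_l(g)$. Hence $|\mathrm{Cov}(A_1(U_1),1_E)|\le\varepsilon/(1-r)$. The argument for $A_2$ is symmetric. ∎

### A.5. Proof of Theorem 2

Put $\varepsilon=\Delta(\tilde\theta)$. The left side in the theorem is bounded, so $\varepsilon$ may be taken small.

*Step 1: from probabilities to log odds.* Let $q_i(s)=q(1,s,i)+q(2,s,i)$ and
$$
R_i(s)=W(s)\{\eta_\theta(s,i)-\eta_{\tilde\theta}(s,i)\}q_i(s).
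$$
By definition, $|\int_ER_i|\le\varepsilon$ for every $E\in\mathcal E_{d+7}$. Taking $E=\mathcal S$ shows that a fixed weighted average of $\eta_{\tilde\theta}(\cdot,i)$ is bounded away from zero and one. Since $\sigma(\tilde a_i-K)\le\eta_{\tilde\theta}(\cdot,i)\le\sigma(\tilde a_i+K)$, it follows that $|\tilde a_i|\le C$.

Now
$$
\eta_\theta-\eta_{\tilde\theta}=D_i\int_0^1\sigma'(\lambda_{\tilde\theta}+tD_i)\,dt,\qquad q_i\propto f_i(\rho_{1i}\pi_1+\rho_{2i}\pi_2).
$$
Therefore
$$
\psi D_i=R_i\cdot\frac1W\cdot\frac{\psi}{f_i}\cdot\Lambda_i(\log\pi_1,\log\pi_2,\log\tilde\pi_1,\log\tilde\pi_2),
$$
where $\Lambda_i$ is smooth on $[-K,0]^4$. Its $C^4$ norm is at most $C$, because $\tilde a_i$ is bounded.

By (6) and (M), the last three factors are mixtures of sets in $\mathcal E_2$, $\mathcal E_d$ and $\mathcal E_4$. Thus, for every $H\in\mathcal E_1$ and $\psi\in C^d(\mathcal S)$,
$$
\Big|\int_H\psi D_i\Big|\le C\varepsilon\,\|\psi\|_{C^d}\sup_{H\cap\mathcal S}(1/W). \tag{11}
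$$
With $H=\mathcal S$, Lemma 1 yields $\|\tilde\beta_l-\beta_l\|\le C\varepsilon$.

*Step 2: the links, up to constants.* Let $H=\{U_m\le u\}$ with $0\le u\le1$. Since the true weights are positive,
$$
[0,u]^d\subset H\cap\mathcal S\subset[0,Cu]^d.
$$
Hence $u\le|H|^{1/d}$, and $1/W\le Cu^{1/2}\le C|H|^\nu$ on $H$.

By (7), replacing each $\tilde\beta_l$ by $\beta_l$ changes $\int_HD_i$ by at most $C\varepsilon u^{d-1}\le C\varepsilon|H|^\nu$. Reflection gives the same bounds for $\{U_m>u\}$. So (11), with $\psi=1$, gives
$$
\Big|\int_H\{A_{1i}(U_1)-A_{2i}(U_2)+a_i-\tilde a_i\}\Big|\le C\varepsilon|H|^\nu
$$
for every score half-space, including $\mathcal S$.

The same bound therefore holds after centring the integrand. Applying it to both $H$ and its complement verifies the hypothesis of Lemma 2, with $C\varepsilon$ in place of $\varepsilon$. Writing $c_{li}=\int A_{li}(U_l)\,ds\in[-K,K]$, it follows that
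$$
\Big|\int_E\{A_{li}(U_l)-c_{li}\}\,ds\Big|\le C\varepsilon\quad\text{for every upper set }E. \tag{12}
$$

*Step 3: the effect of infection status.* Fix $l$. Under the uniform distribution, the density $\mu$ of $U_l$ is log-concave, hence positive and locally Lipschitz on $(0,1)$. If $\chi$ is smooth with compact support in $(0,1)$, then $\chi/\mu$ has finite total variation. Applying (12) to the sets $\{U_l>u\}$ gives
$$
\Big|\int\{A_{li}(u)-c_{li}\}\chi(u)\,du\Big|\le C\varepsilon\,\mathrm{TV}(\chi/\mu). \tag{13}
$$

Fix $t\in[-\Gamma,\Gamma]$ and a smooth $\chi$ with compact support in $J(t)$. The function $k_\chi(b)=\int G_l(u+b)\chi(u)\,du$ is smooth. Suppose $\tilde\gamma_l$ lies in a sufficiently small neighbourhood of $t$. Use (13) with $\chi$ for $i=1$, and with $\chi(\cdot-\tilde\gamma_l)$ for $i=0$. By (8),
$$
\Big|k_\chi(\gamma_l)-k_\chi(\tilde\gamma_l)-(c_{l1}-c_{l0})\int\chi\Big|\le C_{t,\chi}\,\varepsilon. \tag{14}
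$$

By (A2), $\chi$ can be chosen with $\int\chi=0$ and with

- $k_\chi(t)\ne k_\chi(\gamma_l)$, if $t\ne\gamma_l$;
- $k_\chi'(\gamma_l)\ne0$, if $t=\gamma_l$.

In either case, $|k_\chi(\gamma_l)-k_\chi(b)|\ge c|b-\gamma_l|$ for $b$ near $t$. Finitely many such neighbourhoods cover $[-\Gamma,\Gamma]$, so $|\tilde\gamma_l-\gamma_l|\le C\varepsilon$.

Using (14) once more, with $t=\gamma_l$ and $\int\chi=1$, gives
$$
|c_{l1}-c_{l0}|\le C\varepsilon. \tag{15}
$$

*Step 4: the prevalence.* By (2) and (4), the odds of $p_{0l}(\tilde\theta)$ equal the odds of $p_{0l}$ times $Z_1/Z_0$, where
$$
Z_i=\int\frac{\pi_l(s,i)}{\tilde\pi_l(s,i)}f_i(s)\,ds=\int e^{A_{li}(U_l)}f_i(s)\,ds+O(\varepsilon).
$$
The second equality follows from (7). Write
$$
(e^{A_{li}}-e^{c_{li}})f_i=(A_{li}-c_{li})\cdot f_i\int_0^1e^{c_{li}+t(A_{li}-c_{li})}\,dt.
$$
By (M), the factor multiplying $A_{li}-c_{li}$ is a mixture of upper sets with mass at most $C$. So (12) gives $Z_i=e^{c_{li}}+O(\varepsilon)$. By (15), $Z_1/Z_0=1+O(\varepsilon)$, which completes the proof. ∎

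### A.6. Proof of Theorem 3

(i) Given all $(S_x,Y_x)$, the actual labels have exactly the distribution used to define $z_n(\theta)$. Hence $P(\theta\in\hat\Theta)\ge1-\alpha/2$.

Given $n_l>0$, the variables $(Y_x-p_{0l})/\pi_l(S_x,Y_x)$ from laboratory $l$ are independent and have mean zero. They lie in an interval of length $e^K$, and the weights $1/\pi_l$ sum to at least $n_l$. Hoeffding's inequality gives
$$
P\big(|\hat p_{0l}(\theta)-p_{0l}|>h_l\mid n_l\big)\le2\exp(-2n_lh_l^2e^{-2K})=\alpha/4.
$$
A union bound proves the claim.

(ii) For a signed measure $\tau$ on records, put
$$
\|\tau\|_W=\max_{l,i}\sup_{E\in\mathcal E_{d+9}}\big|\tau[W(S)1\{L=l,\,S\in E,\,Y=i\}]\big|.
$$
By (M), $\eta_{\tilde\theta}(\cdot,i)$ is a mixture of sets in $\mathcal E_2$. Its mass is bounded uniformly in $\tilde a_i$, since $\sigma$ and its first two derivatives are bounded. Similarly, by (6), $1/(W\tilde\pi_l)$ is a mixture of sets in $\mathcal E_3$ with bounded mass. The denominator of (4) is at least $Q(L=l)$, and $\hat p_{0l}(\tilde\theta)\in[0,1]$. Therefore, uniformly over candidates,
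$$
|\Delta_n(\tilde\theta)-\Delta(\tilde\theta)|+|\hat p_{0l}(\tilde\theta)-p_{0l}(\tilde\theta)|\le C\|Q_n-Q\|_W.
$$
Theorem 2 now yields, for every data set and every candidate,
$$
|\hat p_{0l}(\tilde\theta)-p_{0l}|\le C\{\Delta_n(\tilde\theta)+\|Q_n-Q\|_W\}. \tag{16}
$$
Since $\Delta(\theta)=0$, the definition of $\hat\theta$ gives
$$
|\hat p_{0l}-p_{0l}|\le C\{n^{-1/2}+\|Q_n-Q\|_W\}. \tag{17}
$$

Each $\mathcal E_k$ is a Vapnik–Chervonenkis class. Two standard maximal inequalities therefore apply, with constants depending only on $d$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 with Theorem 2.14.1 and Corollary 2.2.8). First, for independent records from any law $Q^*$,
$$
E\|Q_n-Q^*\|_W\le C\sqrt{Q^*[W^2]/n}. \tag{18}
$$
Second, for fixed $S_1,\dots,S_n$ and independent centred $\xi_x\in[-1,1]$,
$$
E\sup_{E'\in\mathcal E_{d+7}}\Big|\frac1n\sum_x\xi_xW(S_x)1\{S_x\in E'\}\Big|\le C\sqrt{Q_n[W^2]/n}. \tag{19}
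$$

The density $q$ is bounded, so $Q[W^2]<\infty$. Thus (17) and (18) give the bound on the estimation error.

By (19) and Markov's inequality, every candidate satisfies
$$
z_n(\tilde\theta)\le C\alpha^{-1}\sqrt{Q_n[W^2]/n}.
$$
Applying (16) throughout $\hat\Theta$ gives
$$
\mathrm{length}(\mathrm{CI}_l)\le C\alpha^{-1}\sqrt{Q_n[W^2]/n}+C\|Q_n-Q\|_W+2\min(1,h_l).
$$
The first two terms have expectation $O(n^{-1/2})$. So does the third, because $n_l$ is binomial and $E(1+n_l)^{-1}\le\{nQ(L=l)\}^{-1}$.

The statements on active information follow from $p_l,p_{0l}>0$ and $\hat p_l-p_l=O_p(n^{-1/2})$. ∎

### A.7. Proofs of Remarks 2 and 3

Inequality (17) holds for every data set. If the records are independent with a bounded density $q^*$, then (17) and (18) give
$$
E|\hat p_{0l}-p_{0l}|\le Cn^{-1/2}+C\sum_{m,i}\int W(s)\,|q^*(m,s,i)-q(m,s,i)|\,ds.
$$
In Remark 2, $|q^*-q|\le C\zeta$, which proves the claim.

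In Remark 3, $q^*$ is the cell average of $q$. Hence
$$
|q^*(m,s,i)-q(m,s,i)|\le\frac CM+C\Big\{G_m\Big(U_m+\gamma_mi+\frac1M\Big)-G_m\Big(U_m+\gamma_mi-\frac1M\Big)\Big\}.
$$
Moreover, $W\le C\min(U_m,1-U_m)^{-1/2}$, and the density of $U_m$ under the uniform distribution is at most $C\min(u,1-u)^{d-1}$. So the image of $W(s)\,ds$ under $U_m$ has a bounded density. The integral of $W$ times the term in braces is therefore at most $CK/M$. ∎
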